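# A Sharp Bound on the Support of Multipliers for Interior State Constraints in Elliptic Boundary Control with Randomly Perturbed Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Neumann boundary control of an elliptic equation with a monotone nonlinear boundary condition in any dimension $n\ge2$. The control enters linearly, has quadratic cost, and obeys box constraints. The state has a continuous, strictly feasible upper bound on a compact set $A$. The target of the tracking functional is perturbed by a Gaussian field of amplitude $\sigma$ whose Cameron–Martin space contains the test functions. If $A$ lies inside the domain, then almost surely every $L^2$-local solution has a Lagrange multiplier with finite support. For the global solution, $O(|\log\sigma|^{n-1})$ points suffice with high probability as $\sigma\to0$, and this order is attained in every dimension. Under an additional, mainly geometric assumption, almost surely every local solution has a finite active set and is Lipschitz stable, and the Lagrange–Newton method converges to it locally quadratically. No second order condition is assumed. An example shows that second order sufficient conditions alone do not imply this stability.

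**Key words.** Boundary control, state constraints, Lagrange multipliers, Gaussian perturbations, Lipschitz stability, Lagrange–Newton method

**AMS subject classifications.** 49K20, 49K40, 49M15, 90C34

## 1. Introduction

In nonlinear programming, a solution with independent active constraints that satisfies a second order sufficient condition (SSC) is isolated and stable, and Newton's method converges to it quadratically. For elliptic control problems with pointwise state constraints, this chain of conclusions meets two obstacles. The Lagrange multiplier is only known to be a measure (Casas [6]), and (SSC) can rarely be verified.

Casas, Tröltzsch and Unger [11], motivated by stability and by the Lagrange–Newton method of Alt [1], showed that (SSC) yields quadratic growth for boundary control problems. Their result holds in every dimension if the state is constrained on a compact subset of the domain. Further sufficient conditions were obtained by Casas, de los Reyes and Tröltzsch [8] and, recently, by Casas, Chrysafinos and Mateos [7].

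Lipschitz stability was proved by Griesse [13] for linear-quadratic state-constrained problems with distributed control. Quadratic convergence is known for control constraints (see Casas and Mateos [9]) and for mixed constraints (Griesse, Metla and Rösch [14]). The structure of the multiplier was investigated for distributed control by Bergounioux and Kunisch [2] and by Casas, Mateos and Vexler [10]. With finitely many control parameters, Carathéodory's theorem provides a multiplier with finite support; see Merino, Neitzel and Tröltzsch [18] for this class. That argument is not available when the control is a function.

We show that, for interior constraints, finite support is nevertheless the rule, and we determine its size. We consider the problem of [11] with a control that enters linearly and has quadratic cost, and with one upper bound on the state. The target is $p_0+\sigma\xi$, where $p_0$ is arbitrary, $0<\sigma\le1$, and $\xi$ is a Gaussian field as in (A3) below. Local solutions are understood in the sense of $L^2$.

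Theorem 4.1 states that almost surely every local solution has a multiplier whose support is locally finite in the open domain. If the constraint set does not meet the boundary, the probability that the global solution needs $k$ or more points is at most
$$C\exp\big(-c\,k^{n/(n-1)}\big)\qquad\text{for all } k\ge C\big(\log(2/\sigma)\big)^{n-1}.$$
The constraint set may be any compact set, the bound need only be continuous and strictly feasible, and the problem need not be convex. Theorem 7.1 shows that the order $(\log(2/\sigma))^{n-1}$ cannot be lowered.

Sections 5 and 6 need the additional assumption (A4). It holds, for instance, for a nonredundant constant bound $\psi\ge0$ on a convex compact subset of a domain with connected boundary. We then obtain, almost surely and at every local solution, quadratic growth, a finite active set, a unique multiplier, a Lipschitz estimate, and local quadratic convergence of the Lagrange–Newton method. By Theorem 7.1, the Lipschitz estimate can fail at exceptional targets, even for a strongly convex problem.

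Several ideas are borrowed. Genericity of second order conditions under linear perturbations goes back to Spingarn and Rockafellar [23], and the perturbation model is that of smoothed analysis (Spielman and Teng [22]). The expected dimension of the face hit by a Gaussian projection was studied by Meyer and Woodroofe [19], and the link between intrinsic volumes and Gaussian suprema by Vitale [25]. Closest to our count is the work of Jiang [15], who uses a change of variables to bound the number of atoms of randomly reweighted mixture estimators by an effective dimension. Our change of variables dilates the multiplier and leaves the optimal control fixed, which is why convexity is not needed. It relies on a feature of the model in [11]: the equation is linear inside the domain. We also use Runge approximation as in Lax [17], and barriers that play the role of the dual certificates of Candès and Fernandez-Granda [5].

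## 2. The optimal control problem

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded Lipschitz domain with boundary $\Gamma$. Problem (P) is to minimize
$$J_p(u)=\int_\Omega\Big(\tfrac12y^2-py+f(x,y)\Big)dx+\int_\Gamma\Big(g(x,y)+\tfrac\lambda2u^2\Big)dS \tag{2.1}$$
subject to the state equation
$$-\Delta y+y=0\ \text{ in }\Omega,\qquad \partial_\nu y=b(x,y)+u\ \text{ on }\Gamma \tag{2.2}$$
and to the constraints
$$y\le\psi\ \text{ on }A,\qquad u\in\mathcal U^{ad}=\{u\in L^\infty(\Gamma): u_a\le u\le u_b\}. \tag{2.3}$$
Up to a constant, the first two terms in (2.1) form the tracking functional with target $p$. We fix finite exponents $q,s\ge2$ with $q>n/2$ and $s>n-1$, and assume the following.

**(A1)** The functions $f,g,b$ are measurable in $x$ and of class $C^2$ in $y$. On bounded $y$-intervals, they and their first two $y$-derivatives are bounded and Lipschitz in $y$, uniformly in $x$. Moreover $b_y\le0$, $\lambda>0$, and $u_a<u_b$ are continuous on $\Gamma$.

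**(A2)** The set $A\subset\overline\Omega$ is compact and nonempty, $\psi\in C(A)$, and the state of $u_a$ is strictly smaller than $\psi$ on $A$.

**(A3)** We have $p=p_0+\sigma\xi$ with $p_0\in L^q(\Omega)$ and $0<\sigma\le1$. The law $\gamma$ of $\xi$ is a centered Gaussian measure on $L^q(\Omega)$ whose Cameron–Martin space $H$ contains $C_c^\infty(\Omega)$.

The state increases with the control, so (A2) only asks for a strictly feasible control. An example for (A3) is the restriction to $\Omega$ of a Fourier series on a larger cube with independent Gaussian coefficients of standard deviation $(1+|j|)^{-m}$, $j\in\mathbb Z^n$. Any $m>n/2$ is allowed, so the perturbation can have any prescribed finite smoothness.

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and product of $L^2(\Gamma)$, $\|\cdot\|_s$ for the norm of $L^s(\Gamma)$, and $\langle p,y\rangle=\int_\Omega py\,dx$. The nonnegative finite measures on a compact set $F$ form the cone $M_+(F)$, and $|\mu|$ is the mass of $\mu$. A *local solution* minimizes $J_p$ among the feasible controls in some $L^2(\Gamma)$-neighborhood. Solutions of $-\Delta z+z=0$ are called *metaharmonic*.

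## 3. The state equation and first order conditions

For $0\le\beta\le\beta_0$, the solution of
$$-\Delta z+z=\phi\ \text{ in }\Omega,\qquad\partial_\nu z+\beta z=v\ \text{ on }\Gamma \tag{3.1}$$
satisfies, with some $\alpha>0$ and uniformly in $\beta$,
$$\|z\|_{H^1(\Omega)}\le C(\|\phi\|_{L^2(\Omega)}+\|v\|),\qquad \|z\|_{C^{0,\alpha}(\overline\Omega)}\le C(\|\phi\|_{L^q(\Omega)}+\|v\|_s). \tag{3.2}$$
The map $G:u\mapsto y_u$ defined by (2.2) is of class $C^2$ from $L^s(\Gamma)$ to $H^1(\Omega)\cap C(\overline\Omega)$, with derivatives bounded on $\mathcal U^{ad}$. The function $G'(u)v$ solves (3.1) with $\phi=0$ and $\beta=-b_y(\cdot,y_u)$, and $\|y_u-y_w\|_{H^1(\Omega)}\le C\|u-w\|$. We refer to [6], [20], [24] for these facts.

By (3.2), weak convergence in $\mathcal U^{ad}$ implies uniform convergence of the states. Since $\lambda>0$, it follows for sequences in $\mathcal U^{ad}$ that
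$$u_j\rightharpoonup u,\quad p_j\to p,\quad \limsup J_{p_j}(u_j)\le J_p(u)\quad\Longrightarrow\quad\|u_j-u\|\to0. \tag{3.3}$$

The linearized Slater condition holds automatically. The next lemma is proved in Appendix 8.1.

**LEMMA 3.1.** *Assume (A1) and (A2). There is $c_0>0$ such that every $u\in\mathcal U^{ad}$ with $y_u\le\psi+c_0$ on $A$ satisfies*
$$y_u+G'(u)(u_a-u)\le\psi-c_0\quad\text{on }A. \tag{3.4}$$
*If $y_u\le\psi+\varepsilon$ on $A$ with $\varepsilon\ge0$ sufficiently small, there is a feasible $\hat u$ with $\|\hat u-u\|_\infty\le C\varepsilon$.*

For a closed set $F\subset A$ and a closed ball $B\subset L^2(\Gamma)$, consider the problem
$$\mathrm P(B,F):\qquad\min J_p(u),\quad u\in\mathcal U^{ad}\cap B,\quad y_u\le\psi\text{ on }F.$$
We only use balls that contain a feasible control of (P), so solutions exist. Let $\mathcal B$ be the countable family of such balls with rational radius and center in a fixed countable dense set. Every local solution of (P) solves $\mathrm P(B,A)$ for some $B\in\mathcal B$ that contains it in its interior.

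A measure $\mu\in M_+(F)$ is an *$F$-multiplier* of $u$ if
$$y_u=\psi\ \text{ on }\operatorname{supp}\mu,\qquad J_p'(u)(w-u)+\int G'(u)(w-u)\,d\mu\ge0\quad\forall w\in\mathcal U^{ad}. \tag{3.5}$$
For $F=A$ we simply speak of a multiplier. Suppose that $u$ solves $\mathrm P(B,F)$, lies in the interior of $B$, and satisfies $y_u\le\psi+c_0$ on $A$. Then an $F$-multiplier exists by (3.4) and the multiplier rule [6], [26]. Taking $w=u_a$ in (3.5) shows that each of them satisfies
$$|\mu|\le C_0\big(1+\|p\|_{L^q(\Omega)}\big), \tag{3.6}$$
with $C_0$ independent of $B$ and $F$.

We need three facts on Gaussian measures [3]. For $h\in H$, let $\hat h(\xi)$ be the associated centered Gaussian variable of variance $|h|_H^2$.

* The law $\gamma_h$ of $\xi+h$ has the density $\exp(\hat h-\frac12|h|_H^2)$ with respect to $\gamma$.
* For a finite-dimensional subspace $L\subset H$, we have $\xi=\xi^\perp+\zeta$, where $\zeta$ is standard Gaussian in $L$ and independent of $\xi^\perp$. The variable $\hat h(\xi)-(h,\zeta)_H$ is a function of $\xi^\perp$, and it vanishes if $h\in L$.
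* The norm of a Gaussian vector exceeds $t$ with probability at most $Ce^{-ct^2}$ (Fernique's theorem).

Let $\mathcal D$ be the linear span of a sequence $e_1,e_2,\ldots\in C_c^\infty(\Omega)$ that is dense in $L^2(\Omega)$.

**LEMMA 3.2.** *Assume (A1)–(A3), fix $B$ and $F$, and let $V(p)$ be the optimal value of $\mathrm P(B,F)$. Almost surely this problem has a unique solution $\bar u$, and there is a nonnegative quadratic form $Q$ on $\mathcal D$ such that*
$$V(p+te)=V(p)-t\langle e,y_{\bar u}\rangle-\tfrac12t^2Q(e)+o(t^2)\qquad(t\to0)\quad\forall e\in\mathcal D. \tag{3.7}$$

*Proof.* The function $V$ is concave and Lipschitz. Split $\xi$ along $L=\operatorname{span}\{e_1,\dots,e_l\}$. By Alexandrov's theorem [12], a finite concave function on $L$ has a second order expansion almost everywhere. By Fubini's theorem, almost surely $V|_{p+L}$ has such an expansion at $p$, for every $l$.

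For any solution $\bar u$ we have $V(p+te)\le V(p)-t\langle e,y_{\bar u}\rangle$ for all $t\in\mathbb R$. This identifies the linear term. Since $\mathcal D$ is dense, that term determines $y_{\bar u}$ and hence $\bar u$. □

Finally, we represent interior point evaluations by targets. Let $E$ be the decaying fundamental solution of $-\Delta+1$. Given open sets $\omega\Subset O\Subset O_1\Subset\Omega$, choose $\chi\in C_c^\infty(\Omega)$ equal to one near $\overline O_1$, and put
$$\kappa_x=(-\Delta+1)\big((1-\chi)E(\cdot-x)\big)\quad(x\in\overline O_1),\qquad K\mu=\int\kappa_x\,d\mu(x).$$
The function $\kappa_x$ is smooth and supported in $\operatorname{supp}\nabla\chi$, and $(-\Delta+1)(\chi E(\cdot-x))=\delta_x-\kappa_x$. Hence, for signed measures $\mu$ on $\overline\omega$,
$$\langle K\mu,z\rangle=\int z\,d\mu\qquad\text{for all $z$ metaharmonic in }\Omega. \tag{3.8}$$

The $\kappa_x$, $x\in\omega$, are linearly independent. Indeed, $\sum a_x\kappa_x=0$ and (3.8) imply that $\sum a_xE(\cdot-x)$ vanishes outside $\overline\Omega$. By analyticity it vanishes away from its poles, so all $a_x$ are zero.

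By the closed graph theorem, the smooth functions supported in $\operatorname{supp}\nabla\chi$ embed continuously in $H$. Thus $x\mapsto\kappa_x$ is a bounded $H$-valued metaharmonic function on $O_1$.

## 4. The support of the multiplier

**THEOREM 4.1.** *Assume (A1)–(A3).*

*(i) Almost surely, every local solution of (P) has a multiplier whose support meets each compact subset of $\Omega$ in a finite set.*

*(ii) Let $A\subset\Omega$. There are $c,C>0$, independent of $\sigma$, with the following property. For every $k\ge C(\log(2/\sigma))^{n-1}$, with probability at least*
$$1-C\exp\big(-c\,k^{n/(n-1)}\big),$$
*the global solution of (P) is unique and has a multiplier supported in fewer than $k$ points.*

We first estimate the support for finite sets $F$, uniformly in $F$, and then pass to the limit. Fix $\omega,O,O_1$ as above. For signed measures on $\overline\omega$, define the seminorm
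$$[\mu]=\sup\Big\{\Big|\int z\,d\mu\Big|:\ z\text{ metaharmonic in }O,\ |z|\le1\Big\}.$$

**LEMMA 4.2.** *For $0<\varepsilon\le1$, the set $\{\mu\in M_+(\overline\omega):|\mu|\le1\}$ contains an $\varepsilon$-net for $[\cdot]$ with at most $\exp(C\log^n(2/\varepsilon))$ elements.*

This is an entropy estimate of Kolmogorov–Tikhomirov type [16]. A proof is given in Appendix 8.2.

Let $(h_j)$ be an orthonormal basis of $H$, and put $W(x)=\sum_j\hat h_j(\xi)(\kappa_x,h_j)_H$. Since $\int_{O_1}|\kappa_x|_H^2\,dx<\infty$, this series defines a Gaussian vector in the Hilbert space of square integrable metaharmonic functions on $O_1$. By interior estimates and Fernique's theorem, $M=\sup_O|W|$ has Gaussian tails. For each fixed $\mu$ we have $\widehat{K\mu}=\int W\,d\mu$ almost surely. Moreover,
$$\Big|\int W\,d\mu\Big|\le M[\mu],\qquad |K\mu|_H\le C_K[\mu],\qquad C_K=\sup_{x\in O}|\kappa_x|_H. \tag{4.1}$$
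The second inequality holds because $x\mapsto(\kappa_x,h)_H$ is metaharmonic for each $h\in H$.

Now fix a ball $B$ and a finite set $F=\{x_1,\dots,x_m\}\subset A$. Let $\mathcal Z_F$ be the set of $\xi$ for which $\mathrm P(B,F)$ has a unique solution and this solution has an $F$-multiplier. Multipliers need not be unique, so we select one. Order the signed measures on $F$ lexicographically by
$$\big(\mu(F),\mu(\{x_1\}),\dots,\mu(\{x_m\})\big),$$
and let $\mu_F(\xi)$ be the least $F$-multiplier. It exists because the $F$-multipliers of mass at most a given constant form a compact set.

These objects are Borel measurable. By (3.3), the set of $\xi$ with two solutions at distance at least $1/j$ is closed, and the solution depends continuously on $\xi$ where it is unique. On that Borel set the multiplier map has a closed graph. Successive minimization of linear functions preserves measurability [21, Theorem 14.37].

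**LEMMA 4.3.** *Let $\xi\in\mathcal Z_F$, and let $\vartheta\ge0$ be a measure supported in $\omega\cap\operatorname{supp}\mu_F(\xi)$. Then $\xi'=\xi+\sigma^{-1}K\vartheta$ belongs to $\mathcal Z_F$, and $\mu_F(\xi')=\mu_F(\xi)+\vartheta$.*

*Proof.* Let $u$ be the solution for $\xi$, and put $\mu=\mu_F(\xi)$. The new target is $p'=p+K\vartheta$. By (3.8), every feasible control $w$ of $\mathrm P(B,F)$ satisfies
$$J_{p'}(w)=J_p(w)-\int y_w\,d\vartheta\ge J_p(w)-\int\psi\,d\vartheta,$$
with equality for $w=u$. So $u$ is also the unique solution for $p'$.

Again by (3.8), a signed measure $\mu'$ satisfies the inequality in (3.5) for $p$ if and only if $\mu'+\vartheta$ satisfies it for $p'$. In particular, $\mu+\vartheta$ is an $F$-multiplier for $p'$.

Suppose that $\mu+\vartheta+d$ is a smaller one, so that $d$ is lexicographically negative. Then $d$ is supported on active points and is nonnegative outside $\operatorname{supp}\mu$. Also, $\mu+d$ satisfies the inequality in (3.5) for $p$. For small $\varepsilon>0$, the measure $\mu+\varepsilon d$ is therefore an $F$-multiplier for $p$. It is smaller than $\mu$, a contradiction. □

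Let $N_F$ be the number of points in $\omega\cap\operatorname{supp}\mu_F$, and put
$$\mathcal G_{F,R}=\{\xi\in\mathcal Z_F: M\le R,\ |\mu_F|\le R\}.$$

**LEMMA 4.4.** *There is $C$, independent of $B$, $F$ and $\sigma$, such that*
$$\int_{\mathcal G_{F,R}}(1+t)^{N_F}\,d\gamma\le\exp\big(C\log^n(2tR^2/\sigma)\big)\qquad\forall\,t,R\ge1. \tag{4.2}$$

*Proof.* Write $\mu(\xi)$ for the restriction of $\mu_F(\xi)$ to $\omega$. For $I\subset F\cap\omega$, let $\mathcal Z^I$ be the set of $\xi\in\mathcal Z_F$ with $\operatorname{supp}\mu(\xi)=I$. These sets partition $\mathcal Z_F$.

Fix $I$ and split $\xi=\xi^\perp+\zeta$ along $L=\operatorname{span}\{\kappa_x:x\in I\}$, a space of dimension $\#I$. Let $L_+$ be the convex cone generated by these $\kappa_x$. For fixed $\xi^\perp$, define
$$\Sigma=\{\zeta\in L:\xi^\perp+\zeta\in\mathcal Z^I\},\qquad a(\zeta)=\sigma^{-1}K\mu(\xi^\perp+\zeta)\in L_+\quad(\zeta\in\Sigma).$$
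By Lemma 4.3, $\Sigma+L_+\subset\Sigma$, and $a(\zeta+\ell)=a(\zeta)+\ell$ for $\ell\in L_+$. Any two translates of $L_+$ in $L$ intersect, so $a(\zeta)-\zeta$ is constant on $\Sigma$. Consequently,
$$\zeta\mapsto\zeta+t\,a(\zeta)$$
maps $\Sigma$ into itself and is the restriction of a dilation with Jacobian $(1+t)^{\#I}$.

Let $h\in H$. We compute $\gamma_h(\mathcal Z^I)$ from its density, restrict the inner integral over $\Sigma$ to the image of the dilation, and change variables. The Gaussian density on $L$ is multiplied by $\exp(-t(\zeta,a)_H-\frac12t^2|a|_H^2)$, and $\hat h$ increases by $t(h,a)_H$. Hence
$$\gamma_h(\mathcal Z^I)\ge(1+t)^{\#I}\int_{\mathcal Z^I}\exp\Big(\hat h(\xi)-t(\zeta,a)_H-\tfrac12|h-ta|_H^2\Big)d\gamma.$$
For $x\in I$ we have $(\zeta,\kappa_x)_H=W(x)$ almost surely. Take $h=(t/\sigma)K\vartheta$ with a fixed $\vartheta\in M_+(\overline\omega)$, and sum over $I$. Since $\gamma_h$ is a probability measure,
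$$1\ge\int_{\mathcal Z_F}(1+t)^{N_F}\exp\Big(\frac t\sigma\int W\,d(\vartheta-\mu)-\frac{t^2}{2\sigma^2}|K(\vartheta-\mu)|_H^2\Big)d\gamma. \tag{4.3}$$

On the part of $\mathcal G_{F,R}$ where $[\vartheta-\mu]\le\sigma/(tR)$, the exponential is at least $\exp(-1-C_K^2/2)$, by (4.1). Lemma 4.2, scaled to mass $R$, covers $\mathcal G_{F,R}$ by at most $\exp(C\log^n(2tR^2/\sigma))$ such parts. Summing (4.3) over their centers $\vartheta$ gives (4.2). □

*Proof of Theorem 4.1.* Choose increasing finite sets $F_j$ whose union is dense in $A$, and fix $B$. By Lemma 3.2, almost surely all $\mathrm P(B,F_j)$ have unique solutions $u_j$, and $\mathrm P(B,A)$ has a unique solution $\bar u$. Let $\mathcal A_B$ be the event that this holds and that $\bar u$ lies in the interior of $B$.

On $\mathcal A_B$ we have $J_p(u_j)\le J_p(\bar u)$, and every weak limit point of $(u_j)$ is feasible for $\mathrm P(B,A)$. Uniqueness and (3.3) give $u_j\to\bar u$. For large $j$, therefore, $\xi\in\mathcal Z_{F_j}$ and $\mu_j=\mu_{F_j}(\xi)$ satisfies (3.6). The states and linearized states in (3.5) converge uniformly, so every weak-$*$ limit point of $(\mu_j)$ is a multiplier of $\bar u$. If the supports along a convergent subsequence have at most $N$ points in an open set, the same holds for the limit.

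(i) Exhaust $\Omega$ by open sets $\omega_l\Subset\Omega$, and mark the corresponding quantities by the index $l$. By (4.2) with $t=1$, there are numbers $c_{l,R}>0$, independent of $j$, such that
$$\Phi_j=\sum_{l,R\in\mathbb N}c_{l,R}\,2^{N^l_{F_j}}\,\mathbf 1_{\mathcal G^l_{F_j,R}}\qquad\text{satisfies}\qquad\int\Phi_j\,d\gamma\le1.$$
By Fatou's lemma, almost surely $\Phi_j$ is bounded along a subsequence. On $\mathcal A_B$, for each $l$ there is an $R$ such that $\xi\in\mathcal G^l_{F_j,R}$ for all large $j$. Thus $N^l_{F_j}$ is bounded along this one subsequence for every $l$. A weak-$*$ limit point is the required multiplier. Since $\mathcal B$ is countable, (i) follows.

(ii) Choose $\omega\supset A$ and a ball $B$ whose interior contains $\mathcal U^{ad}$. Then $\mathcal A_B$ has probability one, and $\bar u$ has a multiplier supported in at most $N=\liminf_jN_{F_j}$ points.

For $t\ge2/\sigma$, let $\mathcal G_t$ be the event that $M\le t$ and $C_0(1+\|p\|_{L^q(\Omega)})\le t$. Its complement has probability at most $Ce^{-ct^2}$, uniformly in $\sigma$. Apply (4.2) with $R=t$, note that $2t^3/\sigma\le t^4$, and use Fatou's lemma. This gives
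$$\int_{\mathcal G_t}t^N\,d\gamma\le\exp(C_1\log^nt),$$
and hence
$$\gamma(N\ge k)\le\exp\big(-k\log t+C_1\log^nt\big)+Ce^{-ct^2}.$$
If $k\ge2C_1(\log(2/\sigma))^{n-1}$, we may choose $\log t=(k/(2C_1))^{1/(n-1)}$. The first term then equals $\exp(-\frac k2\log t)$. Since $t^2\ge c\log^nt$, both terms are bounded as claimed. □

**REMARK 4.5.** The same proof gives the bound in (ii), with the same constants, for the solution of $\mathrm P(B,A)$ on the event $\mathcal A_B$, for any fixed ball $B$. Part (i) makes no assertion about the part of the multiplier on $\Gamma$.

## 5. Quadratic growth and Lipschitz stability

If $\Gamma$ is connected and $A\subset\Omega$, all points of $\Omega$ close to $\Gamma$ lie in one component of $\Omega\setminus A$. We call it the *outer component* and denote it by $\Omega_0$. From now on we also assume:

**(A4)** The boundary $\Gamma$ is connected, $A\subset\Omega$, and $u_b$ is not feasible. Every point of $\partial A$ lies on the boundary of an open ball contained in $\Omega_0$. In the interior of $A$, we have $-\Delta\psi+\psi\ge0$ in the sense of distributions.

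If $u_b$ were feasible, the state constraint would be redundant. The ball condition holds if $A$ is convex, or if $A$ is the closure of a $C^2$ subdomain and $\Omega\setminus A$ is connected. The last condition holds for constants $\psi\ge0$, and it is void if $A$ has no interior points. By the maximum principle, it implies that replacing $A$ by $\partial A$ does not change the feasible set.

Fix $\omega\supset A$ and $O$ as in Section 3. Let $\|r\|_{C^2}$ be the supremum over $O$ of the derivatives of $r$ up to order two, and put
$$\|\mu\|_*=\sup\Big\{\int r\,d\mu:\|r\|_{C^2}\le1\Big\},\qquad |y|_0^2=\|y\|_{L^2(\Omega)}^2+\|y\|^2.$$
We fix $p$, write $J=J_p$, and introduce the Lagrange function
$$\mathcal L(u,\mu)=J(u)+\int(y_u-\psi)\,d\mu.$$
Its gradient with respect to $u$ has the form $\mathcal L'(u,\mu)=\lambda u+\varphi(u,\mu)$ with $\varphi(u,\mu)\in C(\Gamma)$. Its Hessian $\mathcal L''(u,\mu)$ is the sum of $\lambda I$ and a compact operator on $L^2(\Gamma)$.

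Let $u,w,\tilde u\in\mathcal U^{ad}$, let $\mu,\mu'\in M_+(A)$ have bounded mass, and put $d=\|u-w\|_s+\|\mu-\mu'\|_*$. Appendix 8.4 shows that $\varphi(u,\mu)$ is uniformly bounded and that
$$\|y_w-y_u-G'(\tilde u)(w-u)\|_{C^2}\le C\big(\|u-\tilde u\|+\|w-\tilde u\|\big)\|w-u\|, \tag{5.1}$$
$$\|\varphi(u,\mu)-\varphi(w,\mu)\|\le C\|u-w\|,\qquad\|\varphi(u,\mu)-\varphi(w,\mu')\|_\infty\le Cd, \tag{5.2}$$
$$\mathcal L(w,\mu)-\mathcal L(u,\mu)-(\mathcal L'(u,\mu),w-u)\ge\tfrac\lambda2\|w-u\|^2-C|y_w-y_u|_0^2, \tag{5.3}$$
$$\|\mathcal L''(u,\mu)-\mathcal L''(w,\mu')\|_{L^2\to L^2}+\|\mathcal L''(u,\mu)-\mathcal L''(w,\mu')\|_{L^s\to L^\infty}\le Cd. \tag{5.4}$$

For $\eta\in L^\infty(\Gamma)$ and $r\in C^2(O)$, the *perturbed optimality system* for $(u,\mu)\in\mathcal U^{ad}\times M_+(A)$ is
$$\begin{gathered}y_u\le\psi+r\text{ on }A,\qquad y_u=\psi+r\text{ on }\operatorname{supp}\mu,\\ (\mathcal L'(u,\mu)+\eta,\,w-u)\ge0\quad\forall w\in\mathcal U^{ad}.\end{gathered} \tag{5.5}$$

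Finite support enters through the next lemma, which is proved in Appendix 8.3. We put $\operatorname{dist}(x,\emptyset)=1$.

**LEMMA 5.1.** *Assume (A1), (A2) and (A4). Let $\bar u\in\mathcal U^{ad}$, let $X\subset\partial A$ be finite, and let $\Gamma_0\ne\emptyset$ be relatively open in $\Gamma$. Write $z_h=G'(\bar u)h$, and let $\mathcal U_0$ consist of all $h\in L^\infty(\Gamma)$ that vanish outside $\Gamma_0$.*

*(i) There is $h_0\in\mathcal U_0$ with $z_{h_0}=0$ on $X$ and $z_{h_0}\ge\operatorname{dist}(\cdot,X)^2$ on $A$.*

*(ii) For every $r$ with $\|r\|_{C^2}<\infty$, there is $h\in\mathcal U_0$ with $\|h\|_\infty\le C\|r\|_{C^2}$, $z_h=r$ on $X$, and $z_h\ge r$ on $A$.*

**LEMMA 5.2.** *Assume (A1), (A2) and (A4). Let the feasible control $\bar u$ have a multiplier $\bar\mu$ with finite support $X\subset\partial A$. The following statements hold for $u\in\mathcal U^{ad}$ if $\varepsilon=\|u-\bar u\|+\|r\|_{C^2}$ is sufficiently small.*

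*(i) If $y_u\le\psi+r$ on $A$, there is a feasible $\hat u$ with*
$$\|\hat u-u\|\le C\|r\|_{C^2},\qquad\Big|J(\hat u)-J(u)-\int r\,d\bar\mu\Big|\le C\varepsilon\|r\|_{C^2}.$$

*(ii) If $(u,\mu)$ solves (5.5) and $\|\eta\|_\infty\le1$, then $|\mu|\le C$ and*
$$\|\mu-\bar\mu\|_*\le C\big(\|u-\bar u\|+\|\eta\|_\infty\big).$$

*Proof.* If $y_{\bar u}<\psi$ on $A$, then $\mu=\bar\mu=0$, and we take $\hat u=u$. Otherwise $\bar u$ is neither $u_a$ nor $u_b$. By (3.5), $\bar u$ is the pointwise projection of $-\varphi(\bar u,\bar\mu)/\lambda$ onto $[u_a,u_b]$, so it is continuous. As $\Gamma$ is connected, there are $\tau>0$ and an open set $\Gamma_0\ne\emptyset$ on which $u_a+2\tau\le\bar u\le u_b-2\tau$. On this set $\mathcal L'(\bar u,\bar\mu)=0$, that is,
$$J'(\bar u)h=-\int z_h\,d\bar\mu\qquad\forall h\in\mathcal U_0. \tag{5.6}$$
The set $\Gamma_u=\{|u-\bar u|>\tau\}$ has measure at most $\|u-\bar u\|^2/\tau^2$.

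(i) Take $h$ from Lemma 5.1(ii). Let $h'$ equal $h$ outside $\Gamma_u$ and zero on $\Gamma_u$. Then $u-h'\in\mathcal U^{ad}$ and $\|h-h'\|\le C\varepsilon\|r\|_{C^2}$. By (5.1), (5.2) and (5.6),
$$y_{u-h'}\le y_u-z_h+C\varepsilon\|r\|_{C^2}\le\psi+C\varepsilon\|r\|_{C^2}\quad\text{on }A,$$
$$J(u-h')-J(u)=-J'(\bar u)h+O(\varepsilon\|r\|_{C^2})=\int r\,d\bar\mu+O(\varepsilon\|r\|_{C^2}).$$
Now apply the last part of Lemma 3.1 to $u-h'$.

(ii) Taking $w=u_a$ in (5.5) and using (3.4) bounds $|\mu|$. Let $\|\tilde r\|_{C^2}\le1$, and take $h$ from Lemma 5.1(ii) for $\tilde r$. Since $\mu\ge0$ and $\bar\mu$ is supported in $X$,
$$\int\tilde r\,d(\mu-\bar\mu)\le\int z_h\,d(\mu-\bar\mu)=(\mathcal L'(\bar u,\mu),h)\le(\mathcal L'(u,\mu),h)+C\|u-\bar u\|.$$
On $\Gamma_0\setminus\Gamma_u$ the control bounds are inactive, so $\mathcal L'(u,\mu)=-\eta$ there. The integral over $\Gamma_u$ is $O(\|u-\bar u\|^2)$. □

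**THEOREM 5.3.** *Assume (A1)–(A4). Almost surely, every local solution $\bar u$ of (P) has the following properties, with constants $c,C,\varrho>0$ that depend on $p$ and $\bar u$.*

*(i) $J(u)\ge J(\bar u)+c\|u-\bar u\|^2$ for all feasible $u$ with $\|u-\bar u\|\le\varrho$.*

*(ii) The multiplier $\bar\mu$ is unique. The active set $\{x\in A:y_{\bar u}(x)=\psi(x)\}$ is finite and equals $\operatorname{supp}\bar\mu$.*

*(iii) Every solution of (5.5) with $\|u-\bar u\|+\|\eta\|_\infty+\|r\|_{C^2}\le\varrho$ satisfies*
$$\|u-\bar u\|_\infty+\|\mu-\bar\mu\|_*\le C\big(\|\eta\|_\infty+\|r\|_{C^2}\big). \tag{5.7}$$

*Proof.* Fix $\xi$ such that Theorem 4.1(i) holds with $\partial A$ in place of $A$, and Lemma 3.2 holds for $F=A$ and all $B\in\mathcal B$. A local solution $\bar u$ then has a multiplier $\bar\mu$ with finite support $X\subset\partial A$. It is the unique solution of some $\mathrm P(B,A)$, it lies in the interior of $B$, and (3.7) holds. For $t>0$, put
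$$D_t(w)=\frac{J(w)-J(\bar u)}{t^2},\qquad Y_t(w)=\frac{y_w-y_{\bar u}}t.$$
By (3.7), for $e\in\mathcal D$ and all feasible $w\in B$,
$$D_t(w)-\langle e,Y_t(w)\rangle\ge-\tfrac12Q(e)+o(1)\qquad(t\to0), \tag{5.8}$$
where the remainder does not depend on $w$. Equality holds if $w=w_t(e)$ is a solution of $\mathrm P(B,A)$ for the target $p+te$.

Apply (5.8) to $w_t(e)$ with $e+\theta e'$ in place of $e$. Let $t\to0$, and then let $\theta\to0$ from both sides. With $Q(\cdot,\cdot)$ the bilinear form of $Q$, we obtain
$$\langle e',Y_t(w_t(e))\rangle\to Q(e,e'),\qquad D_t(w_t(e))\to\tfrac12Q(e)\qquad\forall e,e'\in\mathcal D. \tag{5.9}$$

*Step 1: Quadratic growth.* We prove the inequality in (i) for all feasible $u\in B$. If it fails, there are feasible $u_k\in B$ with $t_k=\|u_k-\bar u\|>0$ and $D_{t_k}(u_k)\to0$. This is a minimizing sequence, so $t_k\to0$ by uniqueness and (3.3). Along a subsequence, $Y_{t_k}(u_k)$ converges to some $Y$, weakly in $H^1(\Omega)$ and strongly in $|\cdot|_0$.

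By (5.8), $\langle e,Y\rangle\le\frac12Q(e)$ for all $e\in\mathcal D$. Scaling $e$ gives $Y=0$. But $J(u_k)\ge\mathcal L(u_k,\bar\mu)$, so (3.5) and (5.3) yield
$$D_{t_k}(u_k)\ge\tfrac\lambda2-C|Y_{t_k}(u_k)|_0^2\to\tfrac\lambda2,$$
a contradiction.

*Step 2: Limits of difference quotients.* By Step 1 and (5.9),
$$\limsup_{t\to0}t^{-2}\|w_t(e)-\bar u\|^2\le CQ(e).$$
Hence $Y_t(w_t(e))$ converges weakly in $H^1(\Omega)$ to a metaharmonic function $Se$, characterized by $\langle e',Se\rangle=Q(e,e')$. The map $S$ is linear, and $\|Se\|_{H^1(\Omega)}^2\le CQ(e)$. It extends continuously to the Hilbert space $\mathcal W$ obtained by completing $\mathcal D/\ker Q$ with respect to $Q$.

Let $t_k\to0$, and let $u_k\in B$ be feasible with $D_{t_k}(u_k)\to\ell<\infty$ and $Y_{t_k}(u_k)\rightharpoonup Y$. By (5.8) and scaling, $\langle e,Y\rangle^2\le2\ell\,Q(e)$ on $\mathcal D$. The Riesz representation theorem gives
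$$Y=S\bar e\qquad\text{for some }\bar e\in\mathcal W\text{ with }\tfrac12Q(\bar e)\le\ell. \tag{5.10}$$

*Step 3: The active set.* Lemma 5.2(ii) with $u=\bar u$, $\eta=0$ and $r=0$ shows that the multiplier is unique.

Let $x$ be an active point. Feasibility of $w_t(e)$ and (3.8) give $(Se)(x)\le0$ for all $e\in\mathcal D$. By linearity and continuity, $(Se)(x)=0$ for all $e\in\mathcal W$.

Take $\Gamma_0$ from the proof of Lemma 5.2 and $h_0$ from Lemma 5.1(i). By (5.1) and Lemma 3.1, there are feasible controls $u_t=\bar u-th_0+O(t^2)$. By (5.6), $J'(\bar u)h_0=0$, so $D_t(u_t)$ is bounded. Since $Y_t(u_t)\to-z_{h_0}$, relation (5.10) gives $z_{h_0}(x)=0$. Thus $x\in X$, which proves (ii).

*Step 4: Stability.* We first show that $\|u-\bar u\|\le C(\|\eta\|_\infty+\|r\|_{C^2})$ for sufficiently small $\varrho$. Otherwise there are solutions $(u_k,\mu_k)$ of (5.5) with
$$0<t_k=\|u_k-\bar u\|\to0,\qquad\|\eta_k\|_\infty+\|r_k\|_{C^2}=o(t_k).$$
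Lemma 5.2 gives $\|\mu_k-\bar\mu\|_*=O(t_k)$ and feasible controls $\hat u_k$ with $\|\hat u_k-u_k\|=o(t_k)$. It also gives
$$\mathcal L(u_k,\mu_k)=J(u_k)+\int r_k\,d\mu_k=J(u_k)+\int r_k\,d\bar\mu+o(t_k^2)=J(\hat u_k)+o(t_k^2).$$
Let $w_k$ be feasible with $\|w_k-\bar u\|=O(t_k)$. Since $J(w_k)\ge\mathcal L(w_k,\mu_k)$, we infer from (5.3) and (5.5) that
$$D_{t_k}(w_k)\ge D_{t_k}(\hat u_k)-C|Y_{t_k}(w_k)-Y_{t_k}(\hat u_k)|_0^2-o(1). \tag{5.11}$$
The choice $w_k=\bar u$ shows that $D_{t_k}(\hat u_k)$ is bounded. Along a subsequence it converges to a number $\ell$, which is positive by Step 1, and $Y_{t_k}(\hat u_k)\rightharpoonup S\bar e$ as in (5.10).

Now take $w_k=w_{t_k}(e)$ in (5.11). In the limit,
$$\tfrac12Q(e)\ge\ell-C|Se-S\bar e|_0^2.$$
This extends by continuity to all $e\in\mathcal W$. For $e=(1-\theta)\bar e$ it gives $(1-\theta)^2\ell\ge\ell-C\theta^2$, which is false for small $\theta>0$.

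The estimate for $\|\mu-\bar\mu\|_*$ now follows from Lemma 5.2(ii). Finally, $u$ is the projection of $-(\varphi(u,\mu)+\eta)/\lambda$ onto $[u_a,u_b]$. Hence (5.2) yields
$$\|u-\bar u\|_\infty\le C\big(\|u-\bar u\|_s+\|\mu-\bar\mu\|_*+\|\eta\|_\infty\big).$$
The interpolation inequality $\|v\|_s\le\theta\|v\|_\infty+C_\theta\|v\|$ with small $\theta$ completes the proof of (5.7). □

**REMARK 5.4.** By (iii), $\bar u$ is isolated among the stationary controls. A change of the target from $p$ to $p'$ is a perturbation with $\|\eta\|_\infty\le C\|p'-p\|_{L^q(\Omega)}$, so it is covered by (5.7). By (ii), under (A4) the estimate in Theorem 4.1(ii) bounds the number of all active points of the global solution.

## 6. The Lagrange–Newton method

Given $(u_k,\mu_k)\in\mathcal U^{ad}\times M_+(A)$, the method solves the subproblem
$$\begin{gathered}\min_{u\in\mathcal U^{ad}}\ \Theta_k(u)=J'(u_k)(u-u_k)+\tfrac12\big(\mathcal L''(u_k,\mu_k)(u-u_k),u-u_k\big)\\ \text{subject to}\quad y_{u_k}+G'(u_k)(u-u_k)\le\psi\ \text{ on }A.\end{gathered} \tag{6.1}$$
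The next iterate is a stationary point of (6.1) together with a multiplier. The constraint is imposed on all of $A$, so the active points need not be known. Put $d_k=\|u_k-\bar u\|_\infty+\|\mu_k-\bar\mu\|_*$.

**THEOREM 6.1.** *Assume (A1)–(A4). Almost surely, for every local solution $\bar u$ there are $\varrho,\delta,C>0$ with the following property. If $d_k\le\delta$, then (6.1) has a local solution $u$ with $\|u-\bar u\|<\varrho$, and this solution has a multiplier. Every stationary pair $(u_{k+1},\mu_{k+1})$ of (6.1) with $\|u_{k+1}-\bar u\|\le\varrho$ satisfies*
$$d_{k+1}\le Cd_k^2.$$
*In particular, iterates chosen in this neighborhood converge quadratically if $d_0$ is sufficiently small.*

*Proof.* We work on the event fixed in the proof of Theorem 5.3 and follow the scheme of Bonnans [4].

*Solvability.* Let $\overline\Theta$ be the objective of (6.1) at $(\bar u,\bar\mu)$. Let $u=\bar u+v$ be feasible for that subproblem, with $\|v\|$ small. Put $r=y_u-y_{\bar u}-G'(\bar u)v$. Then $y_u\le\psi+r$ on $A$, and $\|r\|_{C^2}\le C\|v\|^2$. Lemma 5.2(i) gives a feasible $\hat u$ with $\|\hat u-u\|\le C\|v\|^2$ and
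$$\begin{aligned}J(\hat u)-J(\bar u)&=\mathcal L(u,\bar\mu)-\mathcal L(\bar u,\bar\mu)-\int G'(\bar u)v\,d\bar\mu+O(\|v\|^3)\\&=\overline\Theta(u)+o(\|v\|^2).\end{aligned}$$
Here we used (5.4) and $\|v\|_s\le C\|v\|^{2/s}$. By Theorem 5.3(i), $\overline\Theta(u)\ge c\|v\|^2$ for $\|v\|\le\varrho$, if $\varrho$ is small.

Now consider any sequence with $d_k\to0$. By (3.4) and (5.1), the controls $\bar u+\theta_k(u_a-\bar u)$ are feasible for (6.1) for large $k$ and suitable $\theta_k\to0$. So (6.1), restricted to $\|u-\bar u\|\le\varrho$, has a minimizer $w_k$, and $\limsup\Theta_k(w_k)\le0$.

The functions $\Theta_k$ converge to $\overline\Theta$ uniformly on $\mathcal U^{ad}$. The weak limit points of $(w_k)$ are feasible for the limit subproblem, and $\overline\Theta-\frac\lambda2\|\cdot\|^2$ is weakly continuous on $\mathcal U^{ad}$. It follows that $w_k\to\bar u$ strongly. Hence the restriction is inactive if $\delta$ is small. A multiplier exists by (3.4).

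*Rate.* Let $(u,\mu)=(u_{k+1},\mu_{k+1})$ be a stationary pair as in the statement. Testing with $u_a$ bounds $|\mu|$. The pair solves (5.5) with
$$\begin{aligned}\eta&=\mathcal L'(u_k,\mu)+\mathcal L''(u_k,\mu_k)(u-u_k)-\mathcal L'(u,\mu),\\ r&=y_u-y_{u_k}-G'(u_k)(u-u_k).\end{aligned}$$
By (5.1) and (5.4),
$$\begin{aligned}\|\eta\|_\infty+\|r\|_{C^2}&\le C\|u-u_k\|_s\big(\|u-u_k\|_s+\|\mu-\mu_k\|_*\big)\\&\le C(\varrho^{2/s}+\delta)\,d_{k+1}+Cd_k^2.\end{aligned}$$
Since $d_{k+1}$ is bounded, (5.7) applies when $\varrho$ and $\delta$ are small. The term containing $d_{k+1}$ can then be absorbed. □

## 7. Sharpness of the results

Let $\Omega$ be the unit ball of $\mathbb R^n$, and let $A$ be the concentric closed ball of radius $1/2$. Take
$$f=g=b=0,\qquad\lambda=1,\qquad u_a=0,\qquad u_b=2.$$
The state $y_1$ of the control $u\equiv1$ is positive and radially increasing. Let the constant $\psi$ be its value on $\partial A$. Let $\mu_0$ be the normalized surface measure of $\partial A$, and put
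$$p_0=y_1+1+K\mu_0.$$
Assumptions (A1), (A2) and (A4) hold. Also $(\mathcal L''v,v)\ge\|v\|^2$ for all $v$, so the second order conditions of [11] are satisfied.

**THEOREM 7.1.** *For this problem, in every dimension $n\ge2$, the following statements hold.*

*(i) If $\|p-p_0\|_{L^q(\Omega)}\le\varepsilon$ and $\varepsilon$ is sufficiently small, the support of every multiplier has at least $c(\log(1/\varepsilon))^{n-1}$ points. Under (A3) and for small $\sigma$, at least $c(\log(1/\sigma))^{n-1}$ points are therefore needed with probability at least $1-Ce^{-c/\sigma}$.*

*(ii) For $p=p_0$, let $u_r$ be the optimal control for the bound $\psi+r$. There are no $\theta>1/2$, $m\in\mathbb N$ and $C$ such that $\|u_r-u_0\|_\infty\le C\|r\|_{C^m(\overline\Omega)}^\theta$ for all sufficiently small smooth $r$.*

*Proof.* The map $v\mapsto y_v$ is linear, and $\int_\Omega y_v\,dx=\int_\Gamma v\,dS$. Together with (3.8), this gives $\mathcal L'(1,\mu_0)=0$ for the target $p_0$. By convexity, the optimal control is $u_0\equiv1$.

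If $v$ is a spherical harmonic of degree $k$, then $y_v(x)=R_k(|x|)\,v(x/|x|)/R_k'(1)$, where
$$R_k(\rho)=\sum_{j\ge0}c_{kj}\rho^{k+2j},\qquad c_{k0}=1,\qquad c_{kj}=\frac{c_{k,j-1}}{2j(2j+2k+n-2)}.$$
So $y_v(x)=\alpha_kv(2x)$ on $\partial A$, with $\alpha_k=R_k(1/2)/R_k'(1)$. The series shows that $c\,4^{-k}\le\alpha_k\le C\,2^{-k}$.

(i) Let $u$ be the solution for $p$, and let $\mu$ be a multiplier. No interior point of $A$ is active, since $y_u$ would have a local maximum there with $\Delta y_u=\psi>0$. So $\mu$ is supported in $\partial A$.

Strong convexity gives $\|u-1\|\le C\varepsilon$. The function $\mathcal L'(u,\mu)$ is uniformly bounded, by (3.6), and vanishes where $|u-1|<1$. Hence $\|\mathcal L'(u,\mu)\|\le C\varepsilon$. Subtracting the gradients for $p$ and $p_0$, we obtain
$$\Big|\int y_v\,d(\mu-\mu_0)\Big|\le C\varepsilon\|v\|\qquad\forall v\in L^2(\Gamma).$$
Expansion in spherical harmonics now gives, for every polynomial $P$ of degree at most $2m$,
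$$\Big|\int P\,d(\mu-\mu_0)\Big|\le C\varepsilon\,16^m\|P\|_{L^2(\mu_0)}. \tag{7.1}$$

The polynomials of degree at most $m$, restricted to $\partial A$, form a space whose dimension $N_m$ is comparable to $m^{n-1}$. Suppose that $\operatorname{supp}\mu$ has fewer than $N_m$ points. Then some $P$ in this space vanishes on $\operatorname{supp}\mu$ and has $\|P\|_{L^2(\mu_0)}=1$. Rotation invariance implies $P^2\le N_m$ on $\partial A$. Applying (7.1) to $P^2$ gives
$$1\le C\varepsilon\,16^mN_m^{1/2}.$$
This is false for $m=\lfloor\frac14\log(1/\varepsilon)\rfloor$ and small $\varepsilon$. The last assertion of (i) follows from Fernique's theorem with $\varepsilon=\sqrt\sigma$.

(ii) Let $v_k$ be a spherical harmonic of degree $k$ with $\|v_k\|_\infty=1$. There are bounded numbers $\tau_k\ge0$ with $\langle y_{v_k},y_v\rangle=\tau_k(v_k,v)$ for all $v$. Choose $\chi_0\in C_c^\infty(0,1)$ with $\chi_0(1/2)=1$, and put
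$$a_k=\frac{\alpha_k}{|\Gamma|(1+\tau_k)},\qquad w_k=1-a_kv_k,$$
$$\mu_k=(1+v_k(2\,\cdot))\mu_0,\qquad r_k(x)=-a_k\alpha_k\chi_0(|x|)\,v_k(x/|x|).$$
Then $\mu_k\ge0$, $\mathcal L'(w_k,\mu_k)=0$, and $y_{w_k}=\psi+r_k$ on $\partial A$. By Bernstein's inequality, $\|r_k\|_{C^m(\overline\Omega)}\le C_mk^m\alpha_k^2$.

For large $k$ we thus have $w_k\in\mathcal U^{ad}$ and $(-\Delta+1)(\psi+r_k)\ge0$, so $y_{w_k}\le\psi+r_k$ on $A$. By convexity, $w_k=u_{r_k}$. Since $\|w_k-1\|_\infty\ge c\,\alpha_k$ and $\alpha_k$ decays exponentially, (ii) follows. □

## 8. Appendix

### 8.1. Proof of Lemma 3.1

Let $u$ be feasible. For a constant $m\ge0$, let $z_m$ solve (3.1) with $\phi=0$, $\beta=m$ and $v=u-u_a\ge0$. The comparison principle gives
$$y_u-y_{u_a}\le z_0,\qquad G'(u)(u-u_a)\ge z_m\ge0\quad\text{for large }m.$$
By (3.2) and a Neumann series, $m\mapsto z_m(x)$ is real analytic on $[0,\infty)$ for each $x\in\overline\Omega$.

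If $G'(u)(u-u_a)$ vanishes at $x\in A$, then $z_m(x)=0$ for all large $m$, hence for $m=0$. In this case $y_u(x)\le y_{u_a}(x)<\psi(x)$. In all cases, therefore, $y_u+G'(u)(u_a-u)<\psi$ on $A$.

The maps $u\mapsto y_u$ and $u\mapsto G'(u)(u_a-u)$ take weakly convergent sequences in $\mathcal U^{ad}$ to uniformly convergent ones. Weak compactness of $\mathcal U^{ad}$ now yields $c_0$.

Finally, let $y_u\le\psi+\varepsilon$ on $A$, and put $\hat u=u+\theta(u_a-u)$. By (3.4) and Taylor's formula, $y_{\hat u}\le\psi+\varepsilon-c_0\theta+C\theta^2$ on $A$. For small $\varepsilon$, take $\theta=2\varepsilon/c_0$. □

### 8.2. Proof of Lemma 4.2

Let $z$ be metaharmonic in $O$ with $|z|\le1$. Then $z(x)\cos x_{n+1}$ is harmonic in $O\times\mathbb R$, so $|\partial^\alpha z|\le C^{|\alpha|+1}|\alpha|!$ near $\overline\omega$. Hence $\overline\omega$ is covered by finitely many balls, independent of $z$ and $m$, on each of which $z$ differs from its Taylor polynomial of degree $m$ by at most $C2^{-m}$.

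The differential equation determines all derivatives of order at most $m$ linearly from those with $\alpha_n\le1$. The Taylor polynomials at a given point therefore lie in a space of dimension at most $2(m+1)^{n-1}$. After partitioning $\overline\omega$, we obtain a space $V_m$ of bounded Borel functions with $\dim V_m\le Cm^{n-1}$ that approximates every such $z$ uniformly within $C2^{-m}$.

Equip $V_m$ with the supremum norm. Measures of mass at most one belong to the unit ball of its dual. By volume comparison, a maximal $2^{-m}$-separated family of them has at most
$$(3\cdot2^m)^{\dim V_m}\le\exp(Cm^n)$$
members. This family is a $C'2^{-m}$-net for $[\cdot]$. Take the least $m\ge1$ with $C'2^{-m}\le\varepsilon$. □

### 8.3. Proof of Lemma 5.1

Put $Z=\{z_h:h\in\mathcal U_0\}$. Let $\mathcal E$ be the span of the functions $\partial^\alpha E(\cdot-a)$ with $a\in\Omega_0$ and $|\alpha|\le1$. By the *jet* of a function we mean its values and gradients on $X$.

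*Approximation.* Let $w\in\mathcal E$. Choose a closed neighborhood $A'\subset\omega$ of $A$ so small that the poles of $w$ lie in the outer component of $\Omega\setminus A'$. We claim that $w$ can be approximated by elements of $Z$, uniformly on $A'$ together with two derivatives. By the Hahn–Banach theorem, it suffices to show that a distribution $T$ supported in $A'$ that annihilates $Z$ also annihilates $w$.

Let $\varphi_1$ solve (3.1) with the smooth source $KT=T_x(\kappa_x)$, with $v=0$, and with $\beta=-b_y(\cdot,y_{\bar u})$. Then $(\varphi_1,h)=T(z_h)=0$ for all $h\in\mathcal U_0$. Thus $\varphi_1$ has zero Cauchy data on $\Gamma_0$. Its extension by zero is metaharmonic near $\Gamma_0$, so it vanishes there.

The distribution $\varphi=\varphi_1+\chi(E*T)$ solves $-\Delta\varphi+\varphi=T$ in $\Omega$. By analyticity, it vanishes in the outer component of $\Omega\setminus A'$. It therefore has compact support and equals $E*T$. So $E*T$ vanishes near the poles of $w$, and $T(w)=0$.

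*Interpolation.* Every jet is attained in $\mathcal E$. Indeed, suppose that a linear combination $T$ of values and first derivatives on $X$ annihilates $\mathcal E$. Then $E*T$ vanishes on $\Omega_0$, hence on $\mathbb R^n\setminus X$. As $E*T$ is locally integrable, $T=0$. By approximation, every jet is also attained in $Z$.

*A positive function with critical points on $X$.* For $x\in X$, let $n_x$ be the unit vector pointing to the center of the ball in (A4), and put $a_x=x+\varepsilon n_x$. If $\varepsilon$ is at most half the radius of that ball, then
$$|x'-a_x|^2\ge\varepsilon^2+\tfrac12|x'-x|^2\qquad\forall x'\in A. \tag{8.1}$$
The functions $\varepsilon^n\partial_jE(\cdot-a_x)$, $1\le j\le n$, are $O(\varepsilon)$ on $A$. As $\varepsilon\to0$, their gradients tend to zero on $X\setminus\{x\}$. At $x$, the gradients tend to the columns of a nonzero multiple of the invertible matrix $n\,n_xn_x^T-I$.

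Start from any positive function $E(\cdot-a)$ with $a\in\Omega_0$. We can cancel its gradients on $X$ by a correction that is $O(\varepsilon)$ on $A$. This produces $Y\in\mathcal E$ with $Y>0$ on $A$ and $\nabla Y=0$ on $X$. We fix $Y$.

*The barrier.* With a new parameter $\varepsilon\to0$, put $P_x=E(\cdot-a_x)/E(x-a_x)$. This function tends to zero, with all derivatives, locally uniformly away from $x$. Define
$$w=Y-\sum_{x\in X}Y(x)P_x+e_\varepsilon.$$
Here $e_\varepsilon$ is taken from a fixed finite-dimensional subspace of $\mathcal E$, by a linear right inverse of the jet map. At each $x\in X$ it has the value and gradient of $\sum_{\tilde x\ne x}Y(\tilde x)P_{\tilde x}$. Then $e_\varepsilon\to0$ and $w=0$ on $X$. In a fixed ball around each $x\in X$,
$$w(x')\ge Y(x)\big(1-P_x(x')\big)-C_1|x'-x|^2, \tag{8.2}$$
with $C_1$ independent of $\varepsilon$.

We can write $E(x)=\tilde E(|x|^2)$, where
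$$\tilde E(\tau)=\int_0^\infty(4\pi t)^{-n/2}e^{-t-\tau/(4t)}\,dt$$
is convex, decreasing, and unbounded at zero. Fix a small $\rho$ with $Y(x)/(2\rho^2)\ge C_1+1$ for all $x\in X$. The function
$$\tau\mapsto1-\tilde E(\varepsilon^2+\tau/2)/\tilde E(\varepsilon^2)$$
is concave and vanishes at zero. For small $\varepsilon$, it is at least $1/2$ at $\tau=\rho^2$, and hence at least $\tau/(2\rho^2)$ on $[0,\rho^2]$.

By (8.1) and (8.2), $w(x')\ge|x'-x|^2$ for $x'\in A$ with $|x'-x|\le\rho$. On the rest of $A$, $w$ converges uniformly to $Y>0$. After fixing $\varepsilon$ and scaling $w$, we have $w\ge2\operatorname{dist}(\cdot,X)^2$ on $A$.

*Conclusion.* A function with zero jet is bounded on $A$ by a constant times its $C^2$ norm near $A$ times $\operatorname{dist}(\cdot,X)^2$. Approximate $w$ by an element of $Z$, and correct the small error in the jet by interpolation in $Z$. This proves (i).

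For (ii), choose $h_1\in\mathcal U_0$, depending linearly on the jet of $r$, such that $z_{h_1}$ has that jet. Then $|z_{h_1}-r|\le C\|r\|_{C^2}\operatorname{dist}(\cdot,X)^2$ on $A$. Take $h=h_1+C\|r\|_{C^2}h_0$. □

### 8.4. Proof of the estimates (5.1)–(5.4)

For $\phi=0$, the solution of (3.1) satisfies $\|z\|_{L^1(\Omega)}\le\|v\|_{L^1(\Gamma)}$. To see this, split $v$ into its positive and negative parts and test with the constant one. Interior estimates then give $\|z\|_{C^2}\le C\|v\|_{L^1(\Gamma)}$. The function in (5.1) solves (3.1) with $\phi=0$, $\beta=-b_y(\cdot,y_{\tilde u})$ and
$$|v|\le C\big(|y_u-y_{\tilde u}|+|y_w-y_{\tilde u}|\big)|y_w-y_u|.$$
This proves (5.1).

By (3.8), $\mathcal L(u,\mu)=J_{p-K\mu}(u)-\int\psi\,d\mu$. Hence $\varphi(u,\mu)$ is the trace of the solution of (3.1) with
$$\beta=-b_y(\cdot,y_u),\qquad\phi=y_u-p+f_y(\cdot,y_u)+K\mu,\qquad v=g_y(\cdot,y_u).$$
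Since $\|K\mu\|_{L^\infty(\Omega)}\le C\|\mu\|_*$, it is bounded by (3.2). Subtracting two such equations and applying both estimates in (3.2) gives (5.2).

Put $z=y_w-y_u$. Testing the adjoint equation with $z$ yields
$$\langle\phi,z\rangle+(g_y(\cdot,y_u),z)=\big(\varphi(u,\mu),\,w-u+b(\cdot,y_w)-b(\cdot,y_u)-b_y(\cdot,y_u)z\big).$$
The first order Taylor remainders of $f$, $g$ and $b$ are $O(z^2)$, and $\varphi$ is bounded. This proves (5.3).

Finally, let $z=G'(u)v$. Then $\mathcal L''(u,\mu)v-\lambda v$ is the trace of the solution of (3.1) with the same $\beta$, the source $(1+f_{yy})z$, and the boundary datum $(g_{yy}+\varphi\,b_{yy})z$. This operator is compact on $L^2(\Gamma)$. By (A1) and (5.2), all its coefficients change by at most $Cd$ in the supremum norm when $(u,\mu)$ is replaced by $(w,\mu')$. The two estimates in (3.2) now give (5.4). □
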